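# On Empirical Processes of Independence with Covariates: Exact Conditions for a Brownian Bridge Limit

Claude

*Autonomous unpublished manuscript*

**Abstract.** The kernel empirical process of independence is embedded in a family of bilinear processes, for which a functional central limit theorem is proved under bracketing and domination conditions. We then determine, constant included, the normings under which *any* statistic can have this limit along all sequences of models from given smoothness classes. The design is an arbitrary set of points in a shrinking window, on which the dependence measure is constant. For classes of type 2, such as Sobolev classes $W^{\alpha,q}$ with $2\le q<\infty$ and $\alpha>d/q$, bilinear processes reach every attainable norming. For Hölder exponents $\alpha,\beta\in(0,1]$ the criterion is explicit in terms of a minimal spanning tree. On a regular design in $[0,1]$, the usual kernel norming is attainable for all bandwidths with $h\to0$, $nh\to\infty$ if and only if $\alpha+\beta\ge1/2$.

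**Keywords:** empirical processes, conditional independence, metric entropy, Gaussian processes, random censoring.

## 1. Introduction and preliminaries

Function-indexed processes measuring the dependence between a random element and an event go back to Abdushukurov and Kakadjanova [1]. Abdushukurov and Abdikalikov [2] carried them over to fixed design regression. There one observes independent pairs $(Z_i,\delta_i)\in\mathfrak X\times\{0,1\}$ with laws $P_{x_i}$. For $(Z,\delta)\sim P_x$, let $Q_x$ be the law of $Z$, and put
$$p_x=E\delta,\qquad \Lambda_xf=\operatorname{cov}(\delta,f(Z)).$$
The hypothesis $\mathcal H$ of independence at $x$ says that $\Lambda_x=0$.

We speak of the *regular setting* when the following hold:

- $x\in(0,1)$, and the design $0=x_0<x_1<\dots<x_n\le1$ has spacings $(1+o(1))/n$ uniformly;
- $k$ is a Lipschitz density with mean zero and support $[-M,M]$;
- $h\to0$ and $nh\to\infty$.

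With the weights $w_i=\int_{x_{i-1}}^{x_i}h^{-1}k((x-z)/h)\,dz$, put
$$\Lambda_{xh}f=\sum_iw_i(\delta_i-p_{xh})f(Z_i),\qquad p_{xh}=\sum_iw_i\delta_i .$$
The main result of [2], its Theorem 2.2, assumes $\mathcal H$, two derivatives in the covariate and a finite bracketing integral. It asserts that
$$\sqrt N(\Lambda_{xh}-\Lambda_x)\Rightarrow\sqrt{p_x(1-p_x)}\,\mathbb B_{Q_x}\quad\text{in }l^\infty(\mathcal F),\qquad N=nh/\|k\|_2^2,\tag{1}$$
where $\mathbb B_Q$ is the $Q$-Brownian bridge.

A bandwidth restriction is implicit here. If $\mathcal H$ holds near $x$ and $p_x$, $Q_xf$ are differentiable, then
$$E\Lambda_{xh}f=h^2\,\dot p_x\,\dot Q_xf\int y^2k(y)\,dy+o(h^2).\tag{2}$$
So (1) generally requires $nh^5\to0$, however smooth the model is.

We ask for which designs, smoothness classes and normings $N$ the limit (1) can be obtained at all. Theorem 2.1 extends (1) to bilinear processes. Theorem 2.2 shows that, for smoothness classes of type 2, no other statistic allows a larger norming, even by a constant factor. Theorem 2.3 gives an explicit necessary and sufficient condition for Hölder exponents at most one.

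Conditional empirical processes were studied by Stute [3] and Portier [4]. Our condition (A2) is of the kind used in [4]. For a single $f$, averages of $\Lambda_xf$ underlie the test of Shah and Peters [5]. For random designs in $\mathbb R^d$, the threshold $\alpha+\beta=d/2$ for root-$n$ estimation of such averages is known [6–8], and [8] has a limit theorem below it when the design density is known. The related problem of variance estimation is treated for equispaced designs in [9], where the threshold $1/4$ appears, and for random designs in [10–12]. Thus the value $1/2$ in Corollary 2.1 is the expected one. The new point is a criterion that holds for each individual design, allows unequal smoothness, and is exact below these thresholds as well as above them.

Several ideas are borrowed. Comparison within strata is the Cochran–Mantel–Haenszel device (see also [13]). The reduction to quadratic statistics is in the spirit of [14], and type 2 plays a role like that of quadratic convexity in [15]. Bounded priors with Gaussian moments are used in [9]. The eigenvalue count in Theorem 2.3 is Lück's argument [16].

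Throughout, $|u|$ and $|u|_\infty$ are the Euclidean and maximum norms, and $\mathbf 1=(1,\dots,1)^T$. For matrices, $\|A\|_2$ is the Frobenius norm, $\langle A,B\rangle$ the corresponding inner product, and $\|A\|_{op}$ the operator norm. The class $\mathcal F$ has a finite envelope $F$ and contains a non-constant function. To leave measurability aside, we take it countable.

## 2. Asymptotic results

At stage $n$ we use $\nu=\nu_n$ independent pairs $(Z_i,\delta_i)$, those observed in a window of covariate values. Their laws $P_i$ may depend on $n$. Define $p_i,Q_i,\Lambda_i$ as above, and put $\mathbf p=(p_i)$ and $\mathbf q_f=(Q_if)$. A non-random $\nu\times\nu$ matrix $A=A_n$ defines the *bilinear process*
$$\Lambda_Af=\sum_{i,j}a_{ij}\delta_if(Z_j),\qquad E\Lambda_Af=\sum_ia_{ii}\Lambda_if+\mathbf p^TA\mathbf q_f .\tag{3}$$
The choice $A=\operatorname{diag}(w)-ww^T$ gives $\Lambda_{xh}$. Let $N=N_n\to\infty$. We use the following conditions.

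**(A1)** $\max_i\|P_i-P\|_{TV}\to0$, where $P$ is the product of a law $Q$ and a Bernoulli law with parameter $p\in(0,1)$. We write $\sigma^2=p(1-p)$.

**(A2)** There are a law $Q^*$ and a constant $\kappa$ such that $Q_i\le\kappa Q^*$ for all $i,n$, and $J(1)<\infty$, where
$$J(\rho)=\int_0^\rho\big(1+\log N_{[\,]}(\varepsilon,\mathcal F,L_2(Q^*))\big)^{1/2}d\varepsilon .$$
We write $\|f\|$ for the norm of $L_2(Q^*)$.

**(A3)** $N\|A\|_2^2\to1$, $\sqrt N\|A\|_{op}\to0$ and $\sqrt N|A^T\mathbf p|\to0$. For $f\in\operatorname{span}\mathcal F$ we have $\sqrt N|A\mathbf q_f|\to0$ and $\sqrt N|A\mathbf q_f|\le C\|f\|$.

Call $A$ *flat* if $A\mathbf 1=A^T\mathbf 1=0$, $N\|A\|_2^2\to1$, $\|A\|_{op}=O(1/N)$, and $A$ has $O(N)$ nonzero rows and columns. In that case
$$\sqrt N(|Au|+|A^Tu|)\le C\inf_t|u-t\mathbf 1|_\infty,$$
so (A3) follows from (A1) and (A2).

Let $\mathcal F_\rho=\{f-f':f,f'\in\mathcal F,\ \|f-f'\|<\rho\}$, and let $\epsilon_i$ be independent random signs.

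**Lemma 2.1.** *Assume (A2). For every $\varepsilon>0$ there are $\rho>0$ and $C_\varepsilon$ such that, for all $n$ and $c\in\mathbb R^\nu$,*
$$E\sup_{g\in\mathcal F_\rho}\Big|\sum_ic_i\epsilon_ig(Z_i)\Big|\le\varepsilon|c|+C_\varepsilon|c|_\infty .\tag{4}$$

*Proof.* For $l\le\nu$ draw, all independently, a uniform index $I_l$ and $Y_l\sim Q^*$. Accept draw $l$ with probability $\kappa^{-1}(dQ_{I_l}/dQ^*)(Y_l)$, and keep the first accepted draw of each index. Every index is kept with the same probability, which is at least $1-e^{-1/\kappa}$. Given the indices and acceptances, the kept variables are independent with laws $Q_i$. By Jensen's inequality, the left side of (4) is therefore at most
$$(1-e^{-1/\kappa})^{-1}E\sup_{g\in\mathcal F_\rho}\Big|\sum_lc_{I_l}\epsilon_lg(Y_l)\Big|.$$

The last sum is the i.i.d. empirical process of the functions $\sqrt\nu\,c_I\epsilon g(Y)$. For $|c|\le1$, their bracketing numbers are at most those of $\mathcal F_\rho$. The maximal inequality [17, Lemma 19.34] bounds the expectation by
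$$CJ(\rho)+Ca^{-1}Q^*\big(F^2I\{2|c|_\infty F>a\}\big),$$
where $a>0$ depends only on $\rho,\mathcal F,Q^*$. Choose first $\rho$ and then $t>0$ so that the left side of (4) is at most $\varepsilon$ whenever $|c|\le1$ and $|c|_\infty\le t$.

A general $c$ has at most $t^{-2}$ coordinates exceeding $t|c|$ in modulus. These contribute at most $2\kappa t^{-2}|c|_\infty Q^*F$. □

**Theorem 2.1.** *Under (A1)–(A3),*
$$\sqrt N(\Lambda_A-E\Lambda_A)\Rightarrow\sigma\mathbb B_Q\quad\text{in }l^\infty(\mathcal F).$$
*The centring can be replaced by a non-random $\Lambda^{(n)}$ if and only if $\sqrt N\sup_{\mathcal F}|E\Lambda_Af-\Lambda^{(n)}f|\to0$.*

*Proof.* Put $\xi_i=\delta_i-p_i$ and $\eta_i=\eta_i(f)=f(Z_i)-Q_if$. Then
$$\Lambda_Af-E\Lambda_Af=(\xi^TA\eta-E\xi^TA\eta)+\mathbf p^TA\eta+\xi^TA\mathbf q_f .\tag{5}$$
For independent centred pairs $(y_i,z_i)$, expanding the square gives
$$\operatorname{Var}(y^TAz)\le\|A\|_2^2\Big(\max_iEy_i^2z_i^2+2\max_iEy_i^2\max_iEz_i^2\Big).\tag{6}$$

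*Finite-dimensional laws.* Fix $f\in\operatorname{span}\mathcal F$. By (A3), the last two terms of (5) are $o_P(N^{-1/2})$.

Couple the observations, independently over $i$, with i.i.d. pairs of law $P$, so that the probabilities of disagreement tend to zero uniformly. Let $\xi^0,\eta^0$ be the corresponding centred vectors. By (A2), the variables $f(Z_i)^2$ are uniformly integrable. Hence (6), applied to $(\xi-\xi^0,\eta)$ and to $(\xi^0,\eta-\eta^0)$, shows that the first term of (5) equals $(\xi^0)^TA\eta^0+o_P(N^{-1/2})$.

The vector $c=\sqrt NA^T\xi^0$ is independent of $\eta^0$, and $E|c|^2\to\sigma^2$. Both $\operatorname{Var}|c|^2$ and $E\sum_jc_j^4$ are at most
$$3N^2\|A\|_{op}^2\|A\|_2^2\to0.\tag{7}$$
Lindeberg's theorem, applied conditionally on $\xi^0$, gives the limit $\mathcal N(0,\sigma^2\operatorname{Var}_Qf)$.

*Equicontinuity.* By symmetrization and contraction, (4) holds up to a factor 4 for the sums $\sum c_i\eta_i(g)$ and $\sum c_i(\xi_i\eta_i(g)-\Lambda_ig)$. This handles the second term of (5) and the diagonal part of the first. Indeed, after multiplication by $\sqrt N$, their coefficients satisfy $|c|=O(1)$ and $|c|_\infty\to0$.

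For the off-diagonal part, let $\chi_i$ be independent fair $0$–$1$ variables. Then
$$\sqrt N\sum_{i\ne j}a_{ij}\xi_i\eta_j=4E_\chi\sum_jc_j\eta_j,\qquad c_j=\sqrt N(1-\chi_j)\sum_i\chi_ia_{ij}\xi_i .$$
Apply Lemma 2.1 conditionally on $\chi$ and on the observations with $\chi_i=1$. Here $E|c|^2=O(1)$, and $E|c|_\infty^4$ is bounded by (7).

Finally, $\sqrt N\xi^TA\mathbf q_f$ has sub-Gaussian increments with respect to $C\|f-f'\|$. By Dudley's bound [18, Corollary 2.2.8], its expected supremum over $\mathcal F_\rho$ is at most $CJ(\rho)$. Since $\mathcal F$ is totally bounded, weak convergence follows.

If two centrings give this limit, their normalized difference is asymptotically tight and tends to zero at each $f$. It therefore tends to zero uniformly. The converse is clear. □

**Remark 2.1.** The matrix of $\Lambda_{xh}$ is flat with $N=nh/\|k\|_2^2$. So, under (A1) and (A2) with $P=P_x$, relation (1) holds exactly when the bias is uniformly $o(N^{-1/2})$.

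Entropy under $Q_x$ alone, as assumed in [2], is not enough. Let $\delta$ be fair and independent of $Z$. Let $Q_u=(1-(u-x)^2)Q'+(u-x)^2Q''$, where $Q',Q''$ have smooth densities on disjoint intervals. Let $\mathcal F$ consist of the indicators of finite unions of rational intervals inside the second interval. The entropy under $Q_x$, the bias and the asserted limit all vanish. Yet selecting the observations in that interval with $\delta_i=1$ gives $\Lambda_{xh}f$ of order $h^2$. Thus (1) fails for $h=n^{-1/5}$.

We now turn to arbitrary statistics. Smoothness is described by compact convex symmetric sets $K=K_n$ and $K'=K_n'$ in $\mathbb R^\nu$ with
$$\omega_n=\max\{|u|_\infty:u\in K\cup K'\}\to0 .$$
A sequence of models is *admissible* if it satisfies (A1), (A2) and the following condition.

**(A4)** For some constant $L$, we have $\mathbf p\in\mathbb R\mathbf 1+LK$ and $\mathbf q_f\in\mathbb R\mathbf 1+L\|f\|K'$ for all $f\in\operatorname{span}\mathcal F$. Moreover, $\Lambda_1=\dots=\Lambda_\nu=:\Lambda^{(n)}$.

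The objects $P,Q^*,\kappa,L$ may differ from one sequence to another. The norming $N$ is *attainable* if there are statistics $T_n$ such that
$$\sqrt N(T_n-\Lambda^{(n)})\Rightarrow\sigma\mathbb B_Q\quad\text{in }l^\infty(\mathcal F)\tag{8}$$
along every admissible sequence. Under $\mathcal H$ on the window, $\Lambda^{(n)}=0$. Nonzero values are included so that $T_n$ must respond to dependence.

Let $\|\cdot\|_K$ be the gauge of $K$. We say that $K$ has *type 2 with constant $\tau$* if
$$E\Big\|\sum_l\sqrt{\pi_l}\,\gamma_lu^l\Big\|_K^2\le\tau^2$$
for every finite family $u^l\in K$, all probability weights $\pi_l$, and independent standard normal $\gamma_l$. Linear images inherit this property.

For example, suppose that the design points lie in $[0,1]^d$ and tend to $x$ uniformly. Take
$$K=\big\{(\psi(x_i)-\psi(x))_{i\le\nu}:\ \|\psi\|_{W^{\alpha,q}}\le1\big\},\qquad 2\le q<\infty,\quad \alpha>d/q .\tag{9}$$
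The Sobolev space $W^{\alpha,q}$, of integer or fractional order, is a subspace of an $L_q$ space. Hence $K$ has type 2 with a constant independent of the design. The set $K'$ may have different indices.

Put
$$b_n(A)=\sup_{u\in K,\ v\in K'}\big(|u^TAv|+|A^Tu|+|Av|\big).$$

**Theorem 2.2.** *Consider the condition that there exist matrices $A=A_n$ with*
$$A\mathbf 1=A^T\mathbf 1=0,\quad\operatorname{tr}A=1,\quad\limsup N\|A\|_2^2\le1,\quad\sqrt N\,b_n(A)\to0 .\tag{10}$$

*(a) If (10) holds, then $N$ is attained by a bilinear process whose matrix depends only on $K$, $K'$ and $N$.*

*(b) If $K$ and $K'$ have type 2 with a constant independent of $n$, and $N$ is attainable by any statistics, then (10) holds.*

For each $n$, the search for $A$ is a convex problem. To prove (b), we extract the matrix from the mixed derivatives of the mean of a truncated statistic. For a function $m(u,v)$ on $\mathbb R^\nu\times\mathbb R^\nu$, write $Dm=(\partial^2m/\partial u_i\partial v_j)$.

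**Lemma 2.2.** *Let $N$ be attainable and $0<\varepsilon<1/2$. There are a constant $\Xi\ge2$ and polynomials $m_n(u,v)$, affine in each coordinate, with the following property. For every $L$, every sequence $t_n\to0$ and all large $n$,*
$$|m_n|,\ |\nabla_um_n|,\ |\nabla_vm_n|\le\Xi,\qquad\|Dm_n\|_2\le1+\varepsilon,\qquad\operatorname{tr}Dm_n\ge(1-\varepsilon)\sqrt N\tag{11}$$
*at all $u\in\mathbb R\mathbf 1+LK$, $v\in\mathbb R\mathbf 1+LK'$ with $|u|_\infty,|v|_\infty\le t_n$.*

*Proof.* Fix a product law $P$ such that $J(1)<\infty$ for $Q^*=Q$ and $s^2=\operatorname{Var}_Qf>0$ for some $f\in\mathcal F$. A suitable two-point law $Q$ always qualifies. Choose a bounded $g$ with $Qg=0$, $Qg^2=1$ and $\rho:=Q(fg)/s>1-\varepsilon$. Put $e=(\delta-p)/\sigma$, and let $P_i$ have the $P$-density
$$d_i=(1+u_ie)(1+v_ig)+\vartheta eg,\qquad0\le\vartheta\le\theta:=\varepsilon/\sqrt N .\tag{12}$$
These densities tend to 1 uniformly. For every $f'$,
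$$p_i=p+\sigma u_i,\qquad Q_if'=Qf'+v_iQ(f'g),\qquad\Lambda_if'=\vartheta\sigma Q(f'g).$$
So every sequence of parameters in the stated range is admissible.

Put $W=\sqrt N\,T_nf/(\sigma s)$. By (8), $W-\rho\sqrt N\vartheta$ converges in law to a standard normal $\gamma$ along every such sequence. The convergence is therefore uniform in the parameters.

Let $\phi$ be the identity truncated at $\pm\Xi/2$, with $\Xi$ so large that $E\phi(\gamma+\rho\varepsilon)>(1-\varepsilon)\varepsilon$. Define
$$\mu(u,v,\vartheta)=\int\phi(W)\prod_id_i\;dP^{\nu},\qquad m_n(u,v)=\frac1\theta\int_0^\theta\mu(u,v,\vartheta)\,d\vartheta .$$
Since $\partial_{u_i}\partial_{v_i}d_i=\partial_\vartheta d_i$, we have $\operatorname{tr}D\mu=\partial_\vartheta\mu$. Consequently
$$\operatorname{tr}Dm_n=\frac{\mu(u,v,\theta)-\mu(u,v,0)}{\theta}=\frac{\sqrt N}{\varepsilon}\big(E\phi(\gamma+\rho\varepsilon)+o(1)\big).$$
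This proves the last inequality in (11).

Evaluate $y_i=e(1+v_ig)/d_i$, $z_i=g(1+u_ie)/d_i$ and $r_i=eg/d_i$ at the $i$-th observation. Under $P_i$ these variables are centred. Their variances tend to 1 and $Ey_iz_i\to0$, uniformly. For every matrix $B$,
$$\langle B,D\mu\rangle=E[\phi(W)S_B],\qquad S_B=\sum_{i\ne j}b_{ij}y_iz_j+\sum_ib_{ii}r_i,$$
and $ES_B^2\le(1+o(1))\|B\|_2^2$. Hence
$$\|D\mu\|_2^2\le(1+o(1))E\phi(W)^2\le1+\varepsilon^2+o(1).$$
In the same way, $\partial_{u_i}\mu=E\phi(W)y_i$ and $\partial_{v_i}\mu=E\phi(W)z_i$ give $|\nabla_u\mu|,|\nabla_v\mu|\le(1+o(1))\Xi/2$. Averaging over $\vartheta$ completes the proof. □

**Lemma 2.3.** *Let $K,K'$ have type 2 with constant $\tau$, and put $L=2\tau+1$. Let $m$ be a polynomial for which $|m|$, $|\nabla_um|$, $|\nabla_vm|$ and $\|Dm\|_2$ are at most $\Xi$ on $LK\times LK'$. Then the convex hull of the values of $Dm$ on this set contains a matrix $D$ with*
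$$|u^TDv|,\ |D^Tu|,\ |Dv|\le32\,\Xi\qquad(u\in K,\ v\in K').$$

*Proof.* Let $\mathcal M$ be that convex hull. Let $\mathcal C$ be the convex hull of the matrices $(u+y)(v+z)^T$ with $u\in K$, $v\in K'$ and $|y|,|z|\le1$. Both sets are compact. By the minimax theorem, it suffices to find, for each
$$C=\sum_l\pi_l(u^l+y^l)(v^l+z^l)^T\in\mathcal C,$$
some $D\in\mathcal M$ with $\langle C,D\rangle\le32\Xi$.

Put $U(\gamma)=\sum\sqrt{\pi_l}\gamma_lu^l$ and $V(\gamma')=\sum\sqrt{\pi_l}\gamma'_lv^l$. Define the cutoffs
$$\chi(\gamma)=\min\{1,(L-\|U\|_K)_+\},\qquad\chi'(\gamma')=\min\{1,(L-\|V\|_{K'})_+\}.$$
They are 1-Lipschitz, because $\|U(\gamma)\|_K\le|\gamma|$ and $\|V(\gamma')\|_{K'}\le|\gamma'|$.

Let $\varphi_t(\gamma,\gamma')$ be the Gaussian density of two standard normal vectors with cross-covariance $tI$. Set
$$\varphi=2\int_0^{1/2}\varphi_t\,dt,\qquad\zeta=\chi\chi'\varphi .$$
By type 2 and Chebyshev's inequality, $\int\zeta\ge1/2$. We take $D=\int\zeta\,Dm(U,V)\big/\int\zeta$, which lies in $\mathcal M$.

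Write $\partial_l,\nabla$ for derivatives in $\gamma$, and $\partial'_l,\nabla'$ for those in $\gamma'$. We use two Gaussian identities:
$$\sum_l\partial_l\partial'_l\varphi_t=\partial_t\varphi_t,\qquad\nabla'\varphi_t=-\frac{\gamma'-t\gamma}{1-t^2}\,\varphi_t .$$
Under $\varphi_t$, the vector $(\gamma'-t\gamma)/(1-t^2)$ is independent of $\gamma$ and has covariance at most $\frac43I$. The symmetric statement holds for $\nabla\varphi_t$.

The integral $\int\zeta\langle C,Dm\rangle$ splits into four parts. After integration by parts, the part with $u^l,v^l$ equals $\int m(U,V)\sum_l\partial_l\partial'_l\zeta$, where
$$\sum_l\partial_l\partial'_l\zeta=\varphi\,\nabla\chi\cdot\nabla'\chi'+\chi'\,\nabla\chi\cdot\nabla'\varphi+\chi\,\nabla'\chi'\cdot\nabla\varphi+2\chi\chi'(\varphi_{1/2}-\varphi_0).$$
These four terms vanish unless $(U,V)\in LK\times LK'$. Their $L_1$ norms are at most $1,2,2,4$. So this part is at most $9\Xi$.

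The part with $u^l,z^l$ equals $-\int\nabla_vm\cdot S\nabla\zeta$, where $S$ is the matrix with columns $\sqrt{\pi_l}z^l$. Since $\|S\|_2\le1$, we have $\int|S\nabla\zeta|\le3$. So this part is at most $3\Xi$, and by symmetry so is the part with $y^l,v^l$.

The part with $y^l,z^l$ is at most $\Xi$. The total is at most $16\Xi$, and we divide by $\int\zeta\ge1/2$. □

*Proof of Theorem 2.2.* (a) Put $B=\sqrt NA$ and $t_n=b_n(B)+N^{-1/4}\to0$. Let $B_1$ be the part of the singular value decomposition of $B$ with singular values above $t_n$. For $u\in K$ and $v\in K'$,
$$|u^TB_1v|\le|B^Tu|\,|Bv|/t_n\le t_n,\qquad|\operatorname{tr}B_1|\le\|B\|_2^2/t_n=o(\sqrt N).$$
Thus $B_2=B-B_1$ annihilates constants on both sides and satisfies
$$b_n(B_2)\to0,\qquad\|B_2\|_{op}\to0,\qquad\operatorname{tr}B_2\sim\sqrt N.\tag{13}$$
Also $\|B_2\|_2\le1+o(1)$.

If $\|B_2\|_2<1$, add $t\,j^{-1/2}\Pi_j$ to $B_2$, where $\Pi_j$ is the centring projection on the first $j+1$ coordinates. Choose $t\in[0,2]$ to make the Frobenius norm equal to 1. There are enough coordinates, since $1\le\nu\|A\|_2^2$. We have
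$$b_n(j^{-1/2}\Pi_j)=O(\sqrt j\,\omega_n^2+\omega_n),$$
so (13) is preserved if $j\to\infty$ slowly enough.

Divide the resulting matrix by its trace. By (A4), it satisfies (A3) along every admissible sequence. By (3), its bias is uniformly $o(N^{-1/2})$. Theorem 2.1 now gives (8).

(b) Let $H=I-\mathbf 1\mathbf 1^T/\nu$. Replacing $K,K'$ by $HK,HK'$ changes neither (A4) nor (10), and it preserves type 2. We may therefore assume that both sets are orthogonal to $\mathbf 1$.

Fix $\varepsilon$, take $m_n$ and $\Xi$ from Lemma 2.2, and put $R=96\Xi/\varepsilon$. Apply Lemma 2.3 to $RK$ and $RK'$. For large $n$ it gives a matrix $D$ with
$$b_n(D)\le\varepsilon,\qquad\|D\|_2\le1+\varepsilon,\qquad\operatorname{tr}D\ge(1-\varepsilon)\sqrt N .$$
Passing to $HDH$ increases neither of the first two quantities and changes the trace by $O(1)$. Hence, for large $n$, the matrix $A=HDH/\operatorname{tr}(HDH)$ satisfies
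$$\sqrt N\|A\|_2\le\frac{1+\varepsilon}{1-2\varepsilon},\qquad\sqrt N\,b_n(A)\le\frac{\varepsilon}{1-2\varepsilon}.$$
Letting $\varepsilon\to0$ slowly gives (10). □

**Remark 2.2.** For Hölder balls of arbitrary orders $\alpha,\beta$ on $[0,1]^d$, condition (10) is sufficient. Conversely, attainability implies (10) for all orders $\alpha'>\alpha$ and $\beta'>\beta$, because a space as in (9) lies between $C^{\alpha'}$ and $C^\alpha$. We do not remove this arbitrarily small loss in general. The next theorem removes it for orders at most one.

Let $x_1,\dots,x_\nu$ lie in any metric space, with ties allowed and with diameter tending to zero. Let $\ell_1\le\dots\le\ell_{\nu-1}$ be the edge lengths of a minimal spanning tree, and put $\ell_j=\infty$ for $j\ge\nu$. Take
$$K=\Big\{u:\sum_iu_i=0,\ \ |u_i-u_j|\le\operatorname{dist}(x_i,x_j)^\alpha\ \text{ for all }i,j\Big\},$$
and define $K'$ in the same way with $\beta$.

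**Theorem 2.3.** *For these classes with $\alpha,\beta\in(0,1]$, the norming $N$ is attainable if and only if*
$$\sqrt N\,\ell_{\lfloor cN\rfloor}^{\,\alpha+\beta}\to0\quad\text{for every }c\in(0,1).\tag{14}$$
*In that case it is attained by a bilinear process with a flat matrix.*

*Proof. Sufficiency.* By a diagonal argument, there is $j\sim N$ with $\sqrt N\ell_j^{\alpha+\beta}\to0$. Let $\mathcal L$ be the graph Laplacian of the forest formed by the $j$ shortest edges of the tree. It has rank $j$ and trace $2j$. The product of its nonzero eigenvalues is a positive integer, so the sum of their logarithms is nonnegative. Hence at most $2j/\log(1/t)$ of them lie below $t\in(0,1)$.

Let $t\to0$ so slowly that $\sqrt N\ell_j^{\alpha+\beta}/t\to0$. Let $\Pi$ be the spectral projection of $\mathcal L$ for $[t,\infty)$. Then $\operatorname{tr}\Pi\sim N$, and $A=\Pi/\operatorname{tr}\Pi$ is flat. For $u\in K$,
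$$|\Pi u|^2\le u^T\mathcal Lu/t\le j\ell_j^{2\alpha}/t,$$
and similarly for $K'$. The bias in (3) is therefore $O(\ell_j^{\alpha+\beta}/t)$, and Theorem 2.1 applies.

*Necessity.* Let $N$ be attainable. Lemma 2.2 at $u=v=0$, together with $\operatorname{tr}D\le\sqrt\nu\|D\|_2$, gives
$$\limsup N/\nu\le1.\tag{15}$$
Suppose that (14) fails. Then, along a subsequence, $j=\lfloor cN\rfloor<\nu$ and $\ell_j\ge r$, where $r^{\alpha+\beta}=\lambda/\sqrt N$ with a constant $\lambda>0$.

The $j-1$ shortest edges split the design into $\nu-j+1$ components. By minimality of the tree, distinct components are at distance at least $r$. Fix an integer $s$, and call a component $B$ *small* if $|B|\le s$. At most $j/s$ components are not small. Hence the projection
$$\Pi_0=\sum_{B\text{ small}}\mathbf 1_B\mathbf 1_B^T/|B|$$
satisfies $\operatorname{rank}(I-\Pi_0)\le cN(1+1/s)$.

Let $\gamma_B,\gamma'_B$ be independent copies of a bounded variable whose first $2s$ moments are those of the standard normal law. Gauss–Hermite quadrature provides such a variable. For fixed $R$ and $t\in[0,1]$, put
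$$U=Rr^\alpha\sum_{B\text{ small}}\gamma_B\mathbf 1_B,\qquad V_t=Rr^\beta\sum_{B\text{ small}}\frac{t\gamma_B+\sqrt{1-t^2}\,\gamma'_B}{|B|}\,\mathbf 1_B .$$
These vectors have bounded Hölder constants and tend to zero uniformly. So (11) holds at $(U,V_t)$ for large $n$.

Both $m_n(U,V_t)$ and $Dm_n(U,V_t)$ are polynomials of degree at most $2s$ in each $\gamma_B$ and $\gamma'_B$. Their expectations are therefore the same as for normal variables. Gaussian interpolation gives
$$\frac d{dt}Em_n(U,V_t)=R^2r^{\alpha+\beta}\,\langle\Pi_0,E\,Dm_n(U,V_t)\rangle .$$
Thus $D=\int_0^1E\,Dm_n(U,V_t)\,dt$ satisfies $\langle\Pi_0,D\rangle\le2\Xi\sqrt N/(\lambda R^2)$. Now write $\operatorname{tr}D=\langle\Pi_0,D\rangle+\langle I-\Pi_0,D\rangle$ and use (11):
$$1-\varepsilon\le\frac{2\Xi}{\lambda R^2}+(1+\varepsilon)\sqrt{c(1+1/s)} .$$
Letting $R\to\infty$, then $s\to\infty$ and $\varepsilon\to0$, we get $c\ge1$. This is a contradiction. □

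**Remark 2.3.** On $[0,1]$, the $\ell_j$ are the ordered spacings, and $\ell_j\le\operatorname{diam}/(\nu-j)$. So for $\alpha+\beta\ge1/2$, condition (14) reduces to (15) for every design. Since (15) is necessary for any $K,K'$, further smoothness gains nothing.

Below this threshold, the design determines the constant. Suppose that $\nu/2$ points are each used twice, and that their smallest gap $\ell$ satisfies $\liminf\sqrt\nu\,\ell^{\alpha+\beta}>0$. Then $N$ is attainable exactly when $\limsup N/\nu\le1/2$.

We return to the regular setting, with window $[x-Mh,x+Mh]$. Divide its design points into consecutive blocks $B$ of sizes between $b$ and $2b$, where $b\to\infty$ and $b=o(nh)$. Let $\bar\delta_B$ be the mean of the $\delta_i$ in $B$, let $w_B=\sum_{i\in B}w_i$, and define
$$\widetilde\Lambda_{xh}f=\sum_B\frac{w_B}{|B|-1}\sum_{i\in B}(\delta_i-\bar\delta_B)f(Z_i).$$

**Corollary 2.1.** *Consider the regular setting with $\alpha,\beta\in(0,1]$.*

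*(a) The norming $N=nh/\|k\|_2^2$ is attainable if and only if $nh=o(n^{2(\alpha+\beta)})$. It is attainable for all bandwidths if and only if $\alpha+\beta\ge1/2$.*

*(b) Assume (A1), (A2) with $P=P_x$, and $\mathcal H$ near $x$. Let $p_u$ be $\alpha$-Hölder, and let $Q_uf$ be $\beta$-Hölder uniformly in $f\in\mathcal F$. If $\sqrt{nh}\,(b/n)^{\alpha+\beta}\to0$, then (1) holds with $\widetilde\Lambda_{xh}$ in place of $\Lambda_{xh}$. For $\alpha+\beta\ge1/2$, the choice $b=\lceil\min\{\log(nh),\log(1/h)\}\rceil$ works for every bandwidth.*

*Proof.* (a) We have $\nu\sim2Mnh$, and $2M\|k\|_2^2\ge1$ by the Cauchy–Schwarz inequality. All finite $\ell_j$ are equivalent to $1/n$. Now apply Theorem 2.3.

(b) The matrix of $\widetilde\Lambda_{xh}$ has trace one and operator norm $O(1/(nh))$. By a Riemann sum, its squared Frobenius norm is
$$\sum_B\frac{w_B^2}{|B|-1}\sim\frac{\|k\|_2^2}{nh}.$$
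Hence it is flat. Its bias is $O((b/n)^{\alpha+\beta})$, and Theorem 2.1 applies. □

## 3. Application to random censoring

Let $Z=\min(T,C)$ and $\delta=I(T\le C)$, where the lifetime $T$ and the censoring time $C$ are independent given the covariate and have continuous laws. In the conditional Koziol–Green model [19], the survival function of $C$ is a power of that of $T$. This is equivalent to $\mathcal H$ (see [2]).

Take $\mathcal F=\{I_{(-\infty,t]}:t\text{ rational}\}$, whose bracketing integral is finite under every law. In the regular setting, with the logarithmic block size of Corollary 2.1(b), put
$$S_n=\Big(\frac{nh}{p_{xh}(1-p_{xh})}\Big)^{1/2}\|k\|_2^{-1}\sup_t\big|\widetilde\Lambda_{xh}I_{(-\infty,t]}\big| .$$

**Corollary 3.1.** *Let $0<p_x<1$, and let $u\mapsto P_u$ be continuous at $x$ in total variation. Suppose that, for $u$ near $x$, the distribution functions $G_u$ of $Z$ have densities bounded by one integrable function. Let $p_u$ be $\alpha$-Hölder and $G_u(t)$ be $\beta$-Hölder in $u$, uniformly in $t$, where $\alpha,\beta\in(0,1]$ and $\alpha+\beta\ge1/2$.*

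*If the Koziol–Green model holds near $x$, then $S_n\Rightarrow\sup_{0\le y\le1}|\mathbb B(y)|$, where $\mathbb B$ is the standard Brownian bridge. If it fails at $x$, then $S_n\to\infty$ in probability.*

*Proof.* The first claim follows from Corollary 2.1(b), since $p_{xh}\to p_x$ in probability and $G_x$ is continuous.

For the second, choose $f\in\mathcal F$ with $\Lambda_xf\ne0$. By (3), $E\widetilde\Lambda_{xh}f\to\Lambda_xf$. By (5), (6) and flatness, the variance is $O(1/(nh))$. □

For example, let $T$ and $C$ be exponential with rates $1$ and $1+u$. The Koziol–Green model then holds everywhere, with $p_u=1/(2+u)$ and $G_u(t)=1-e^{-(2+u)t}$. By (2), the test based on $\Lambda_{xh}$ rejects this true model with probability tending to one whenever $nh^5\to\infty$. The test based on $S_n$ has the correct asymptotic level for every $h\to0$ with $nh\to\infty$.
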